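# How Fast Fairness Regulations Undo the Inequality Created by Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When being selected improves a person's qualification, a utility-maximizing institution can keep two groups unequal for exponentially long, or forever. We study how fast a penalty on selection disparity removes this inequality. For monotone dynamics with some inertia, we prove that demographic parity equalizes the groups in a time quadratic in the mixing times of the "always select" and "always reject" chains. The bound involves neither the number of qualification levels nor the mixing time of the unregulated society. For a linear penalty, we determine the worst-case gap between the groups up to a polynomial delay. We show that no intervention that departs from merit by the same margin is faster by more than that delay. We also find the critical penalty for ending permanent inequality, and the exact exponent of the equalization time for gradual dynamics.

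## 1 Introduction

Loans, jobs and admissions go to qualified people, and they make their recipients more qualified. This feedback can preserve a historical gap between social groups even when everyone is treated by the same rule. A main argument for regulating selection is that regulation breaks the loop. A regulator then needs to know whether it does, how large a penalty is required, and how long the penalty must stay in force.

Montaseri and Gohari (2024) introduced a model suited to these questions. Qualifications take many levels, and a myopic institution pays a convex penalty on the difference between the groups' selection rates. They showed that a penalty can obstruct equality, and gave conditions under which it does not. Under those conditions, however, the groups also become equal with no penalty, so the long-run benefit of regulation is left open. We show that the benefit lies in the time that equalization takes, and we compute it.

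First, we prove that after a polynomial time the disparity in selection and the distance between the groups' qualification distributions nearly coincide. Demographic parity therefore equalizes the groups in polynomial time, even if they would never mix without it. This extends to any number of groups and is robust to small differences between their dynamics.

Next, we consider finite penalties. We reduce the nonlinear population dynamics to ordinary Markov chains with fixed thresholds. The reduction shows that a linear penalty, which requires no knowledge of the dynamics, is essentially the fastest intervention of its strength. It also gives the threshold at which a penalty ends permanent inequality.

Finally, we solve a model in which qualifications move one step at a time on $2N$ levels. The equalization time is $\exp(NH+o(N))$, where $H$ is an explicit function of the marginal penalty. The time drops to $O(N^2)$ once the marginal penalty exceeds the population share of the smaller group. We also determine whether equality comes from raising one group or lowering the other.

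## 2 Problem Formulation

We use the model of Montaseri and Gohari (2024). An individual belongs to a group $C\in\{\mathcal A,\mathcal B\}$, and group $c$ has share $p(c)>0$. Her qualification $Y_t$ at time $t$ is one of $n\ge2$ nonzero levels $y_1<\dots<y_n$. She is either selected ($D_t=1$) or rejected ($D_t=0$). Her next level is drawn from $q(\cdot\mid Y_t,D_t)$. In each period the institution solves

$$\max_{p(d_t|c,y_t)}\ \mathbf E[D_tY_t]-\lambda\, g(\Delta_t),\qquad \Delta_t=\big|\Pr(D_t=1\mid\mathcal A)-\Pr(D_t=1\mid\mathcal B)\big|. \tag{1}$$

Here $\lambda\ge0$, and $g:[0,\infty)\to[0,\infty)$ is convex with $g(0)=0$ and right derivative $g'_+$. We write $\lambda=\infty$ for the constraint $\Delta_t=0$, which is exact demographic parity.

We add one convention. If (1) has several solutions, the institution takes the one with the highest selection rates. Lemma 1 shows that this solution exists.

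Let $F_d(i,j)=\Pr(Y_{t+1}>y_j\mid Y_t=y_i,D_t=d)$. The following is assumed throughout.

**Assumption 1.**

- (a) Selection does not hurt: $F_1(i,j)\ge F_0(i,j)$.
- (b) A higher level does not hurt: $F_d(i,j)$ is non-decreasing in $i$.
- (c) There is some inertia: for some $\kappa\in(0,1)$, we have $F_d(j+1,j)-F_d(j,j)\ge\kappa$ for all $d$ and all $1\le j<n$.

Part (c) holds, for instance, if a person keeps her level with probability $\kappa$ and otherwise moves by a rule satisfying (a) and (b). Jumps of any length are allowed, and irreducibility is not assumed.

**Definition 1.** Let $\Pr^d_y$ be the law of an individual who starts at $y$ and always receives decision $d$. The *memory* of the dynamics is $\tau=\tau_0+\tau_1$, where

$$\tau_d=\max_j\sum_{t\ge0}\Big[\Pr\nolimits^d_{y_n}(Y_t>y_j)-\Pr\nolimits^d_{y_1}(Y_t>y_j)\Big].$$

So $\tau$ measures how long origins matter when everyone receives the same decision. By monotone coupling, $\tau_d$ is at most the expected time needed under decision $d$ to travel between the two extreme levels, in whichever direction is faster.

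We assume $\tau<\infty$. This does not make the unregulated society mix. Suppose that, with probability $1/2$, the selected move up one level and the rejected move down one, and otherwise they stay. Then $\tau\le 4n$ and we may take $\kappa=1/2$. Yet if $y_1<0<y_n$, unregulated groups starting at $y_n$ and $y_1$ remain there forever.

**Definition 2.** The *qualification gap* is

$$K_t=\max_j\big|\Pr(Y_t>y_j\mid\mathcal A)-\Pr(Y_t>y_j\mid\mathcal B)\big|.$$

Let $W(t)$ be its supremum over all initial distributions. The *equalization time* is $T(\varepsilon)=\inf\{t:W(t)\le\varepsilon\}$.

The gap is the largest disparity that a group-blind threshold could produce. The groups' mean qualifications differ by at most $(y_n-y_1)K_t$.

### 2.1 A simplification

We describe a distribution by its tail vector $G$, where $G(0)=1$ and $G(j)=\Pr(Y>y_j)$ for $1\le j\le n$. The level at rank $u\in(0,1]$ from the top is $Q_G(u)=\max\{y_i:G(i-1)\ge u\}$. Given a selection rate, the institution takes the most qualified members of the group. Hence, for $\mathbf G=(G^{\mathcal A},G^{\mathcal B})$, problem (1) is the maximization over rates $s\in[0,1]^2$ of

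$$J_{\mathbf G}(s)=\sum_c p(c)\int_0^{s_c}Q_{G^c}(u)\,du-\lambda\, g(|s_{\mathcal A}-s_{\mathcal B}|).$$

### 2.2 Related Work

The closest work is Montaseri and Gohari (2024). They prove convergence under every penalty when all transition probabilities exceed $1/(2n)$. In that case the unregulated groups already halve their total variation distance in every period. For irreducible birth–death dynamics with beneficial selection, they prove that the stationary state is unique and conjecture convergence.

The idea that a parity constraint can end a self-reinforcing gap is older. Versions of it are proved by Hu and Chen (2018) in a labor market model and by Mouzannar et al. (2019) for binary qualifications. Williams and Kolter (2019) and Paaßen et al. (2019) obtain it for score distributions confined to a one-parameter family. Coate and Loury (1993), Liu et al. (2018) and Zhang et al. (2020) show that such constraints can also fail or do harm. Jabbari and Wang (2026) close gaps in a multi-level model with purpose-built investment policies. In our setting the distributions are arbitrary and the institution remains myopic and self-interested. We know of no earlier bound on the equalization time that is independent of the number of levels and of the unregulated mixing time. Nor do we know of an earlier formula for how this time depends on the penalty.

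Several of our tools are standard. The reduction to selection rates appears in Liu et al. (2018). Lemma 1 uses the lattice argument of Topkis (1978), and its marginal conditions refine those of Montaseri and Gohari. Lemma 2 uses the duality of Siegmund (1976), the link between order preservation and nonexpansiveness (Crandall and Tartar, 1980), and the bound on averaged iterations of Baillon and Bruck (1996). The coupling in Theorem 4 follows the monotone mixing idea of Hopenhayn and Prescott (1992). The main new step is Lemma 3.

## 3 Speed of Equalization under Demographic Parity

For $t\ge1$, put

$$\rho(t)=\Big(\frac{3\tau^2}{\kappa t}\Big)^{1/4}.$$

**Theorem 1.** *For every $g$, every $\lambda\in[0,\infty]$ and all initial distributions, $K_t$ is non-increasing and*

$$\Delta_t\le K_t\le\Delta_t+\rho(t)\qquad(t\ge1).$$

*In particular, under exact demographic parity,*

$$T(\varepsilon)\le\Big\lceil\frac{3\tau^2}{\kappa\varepsilon^4}\Big\rceil .$$

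The proof is in Appendix A.2. It first shows that the regulated population soon moves slowly, whether or not it is near its limit. It then shows that two slowly moving groups with similar selection rates must be close, because otherwise one of the two constant-decision chains would have a long memory.

**Remark 1.** A regulator observes $\Delta_t$ but usually not $K_t$. By Theorem 1, a small disparity eventually certifies a small gap. The penalty can then be lifted, since the gap does not increase under $\lambda=0$ either.

We do not know the best exponent in $\rho$. The next example shows that a bound in terms of $\tau$ and $\kappa$ alone cannot decay faster than $1/t$.

**Example 1.** Take levels $-2,1,2$, equal group sizes, exact parity and $0<\theta\le1/2$. A person rejected at $-2$, or selected at $2$, moves to $1$ with probability $\theta/2$ and otherwise stays. Anyone else stays with probability $1/2$ and otherwise goes to a uniformly chosen element of $\{-2,2\}$. Assumption 1 holds with $\kappa=1/2$, and $\tau\le8$.

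Give $\mathcal B$ the distribution $\nu=(1,2\theta,1)/(2+2\theta)$, and give $\mathcal A$ the distribution $\nu+z(-1,0,1)$ with $0\le z\le\theta/2$. The optimal common rate is $\Pr(Y>0\mid\mathcal B)$. It selects everyone at $2$ and no one at $-2$. So $\nu$ is preserved and $z$ is multiplied by $1-\theta/2$. For $t\ge2$, taking $\theta=1/t$ and initially $z=\theta/2$ gives $K_t\ge1/(4t)$.

Groups rarely face exactly the same dynamics. The guarantee survives small differences, for any number of groups.

**Theorem 2.** *Consider finitely many groups, each with its own dynamics $F^c_d$ satisfying Assumption 1 with constant $\kappa$ and having memory at most $\tau$. Suppose $|F^c_d(i,j)-F^{c'}_d(i,j)|\le\xi$ for all arguments. Let the institution maximize $\mathbf E[D_tY_t]$ subject to equal selection rates. Then the gap between any two groups at time $t\ge1$ is at most $\sqrt{3\tau\xi}+\rho(t)$.*

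This is also proved in Appendix A.2. Example 3 will show that without regulation an exponentially small $\xi$ can sustain a gap close to one.

## 4 Long-Run Effectiveness of a Finite Penalty

In this section $\lambda<\infty$. Reversing the decision on a person at level $y$ in group $c$ costs the institution $p(c)|y|$ per unit of that group's selection rate. This suggests a way to compare interventions of any kind.

**Definition 3.** A policy has *margin* $\mu\ge0$ if it selects everyone with $p(c)y\ge\mu$ and no one with $p(c)y<-\mu$.

Consider two individuals from group $c$ who face fixed thresholds.

- The *upper chain* starts at $y_n$ and is selected exactly when $p(c)y\ge\mu$. Let $a^\mu_c(t)$ be the probability that it is selected at time $t$.
- The *lower chain* starts at $y_1$ and is selected exactly when $p(c)y\ge-\mu$. Let $b^\mu_c(t)$ be the probability that it is selected at time $t$.

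Both are time-homogeneous Markov chains on $n$ states. Define

$$\Gamma_\mu(t)=\max\big\{0,\ a^\mu_{\mathcal A}(t)-b^\mu_{\mathcal B}(t),\ a^\mu_{\mathcal B}(t)-b^\mu_{\mathcal A}(t)\big\}.$$

**Theorem 3.**

*(a) Let policies of margin $\mu$ be chosen by any rule, which may depend on the time, the past distributions and $q$. Then the worst-case gap at time $t$ is at least $\Gamma_\mu(t)$.*

*(b) Under the penalty $\lambda g$, for all $x\ge0$ and $1\le m\le t$,*

$$W(t)\le\max\big\{x,\ \Gamma_{\lambda g'_+(x)}(t-m)\big\}+\rho(m).$$

*(c) For $g(x)=x$, the institution's policies have margin $\lambda$, and*

$$\Gamma_\lambda(t)\le W(t)\le\Gamma_\lambda(t-m)+\rho(m).$$

The proof is in Appendix A.3.

**Remark 2.** Suppose a fully informed planner, restricted to margin $\lambda$, can guarantee a gap of at most $\varepsilon$ at time $t$. Then the linear penalty guarantees a gap of at most $\varepsilon+\eta$ at time $t+\lceil3\tau^2/(\kappa\eta^4)\rceil$. The delay is additive and does not depend on $t$, which may be exponentially larger.

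### 4.1 The critical penalty

Montaseri and Gohari find the thresholds at which a penalty reduces or removes disparity in a single period. There is a corresponding threshold for the long run. Let $y^+$ be the lowest level that an always-selected person can reach from $y_n$. Let $y^-$ be the highest level that an always-rejected person can reach from $y_1$. Set

$$\beta_\infty=\max_{c\ne c'}\ \min\{p(c)\,y^+,\ -p(c')\,y^-\}.$$

**Theorem 4.** *If $\lambda g'_+(0)>\beta_\infty$, then $W(t)\to0$. If $\lambda g'_+(0)<\beta_\infty$, then there are initial distributions for which $\Delta_t$ equals a positive constant for all $t$.*

The proof is in Appendix A.4.

**Remark 3.** When $\beta_\infty>0$, a large enough linear penalty ends inequality from every initial state, and no quadratic penalty does.

If both constant-decision chains are irreducible and $y_1<0$, then $\beta_\infty<0$. This gives the convergence conjectured by Montaseri and Gohari for those birth–death dynamics that satisfy Assumption 1(c). We do not treat the others. Their Example 1, in which selection is harmful, shows that Theorem 4 fails if Assumption 1 is dropped.

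## 5 Gradual Dynamics

Let the levels be the $2N$ odd multiples of $1/(2N)$ in $[-1,1]$. Under decision $d$, a person at $y$ moves up one level with probability $q^+_d(y)$ and down one with probability $q^-_d(y)$. Moves out of the range are suppressed. The four functions are continuous and positive on $[-1,1]$, do not depend on $N$, and satisfy

$$q_d^++q_d^-<1,\qquad q^+_1\ge q^+_0,\qquad q^-_1\le q^-_0,\qquad q^+_1>q^-_1,\qquad q^+_0<q^-_0 .$$

So the selected drift upward and the rejected drift downward. For $\theta\ge0$ define the barriers

$$H^+(\theta)=\int_{\min(\theta,1)}^{1}\log\frac{q_1^+(y)}{q_1^-(y)}\,dy,\qquad H^-(\theta)=\int_{-1}^{-\min(\theta,1)}\log\frac{q_0^-(y)}{q_0^+(y)}\,dy,$$

and put

$$H(\mu)=\max_{c\ne c'}\ \min\Big\{H^+\Big(\frac{\mu}{p(c)}\Big),\,H^-\Big(\frac{\mu}{p(c')}\Big)\Big\}.$$

Note that $H(\mu)>0$ exactly when $\mu<\min_cp(c)$.

**Theorem 5.** *Fix $\lambda<\infty$ and a point $\varepsilon\in(0,1)$ at which $g$ is differentiable. Let $N\to\infty$.*

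*(a) We have $N^{-1}\log T(\varepsilon)\to H(\lambda g'(\varepsilon))$.*

*(b) If $\lambda g'(\varepsilon)>\min_cp(c)$, then $T(\varepsilon)=O(N^2)$. The same holds under exact parity.*

*(c) Let $g(x)=x$, and start $\mathcal A$ at the top level and $\mathcal B$ at the bottom. Suppose that $h_{\mathcal A}=H^+(\lambda/p(\mathcal A))$ and $h_{\mathcal B}=H^-(\lambda/p(\mathcal B))$ differ. Let $t=\lceil \exp(Nh)\rceil$ with $h$ strictly between them. Then in both groups $\Pr(Y_t>0\mid c)$ tends to $1$ if $h_{\mathcal B}<h_{\mathcal A}$, and to $0$ if $h_{\mathcal A}<h_{\mathcal B}$.*

The proof is in Appendix A.5.

**Example 2.** Let $q^+_1=q^-_0=0.4$ and $q^-_1=q^+_0=0.2$. For groups of equal size we obtain the following.

| Penalty | $\lim N^{-1}\log_2T(\varepsilon)$ | $T(\varepsilon)=O(N^2)$ when |
|---|---|---|
| none | $1$ | never |
| $\lambda\Delta$ | $(1-2\lambda)_+$ | $\lambda>1/2$ |
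| $\lambda\Delta^2$ | $(1-4\lambda\varepsilon)_+$ | $\lambda>1/(4\varepsilon)$ |
| $\lambda(\Delta-\Delta^*)_+$, with $\Delta^*>\varepsilon$ | $1$ | never |

Now take unequal groups and a linear penalty with $0<\lambda<\max_cp(c)$. By part (c), the penalty raises the disadvantaged group if that group is the minority. If it is the majority, the penalty pulls the advantaged group down. Fast equalization is therefore not always an improvement in qualifications.

**Example 3.** Let $\xi=\exp(-Nh)$ with $0<h<H(0)$. Modify the gradual dynamics so that in each period, with probability $\xi$, a member of $\mathcal A$ is sent to the top level and a member of $\mathcal B$ to the bottom. The mean time since the last such move is at most $1/\xi$. By estimate (7) below, the unregulated stationary gap therefore tends to $1$ as $N\to\infty$. The moves do not increase the memory, which is $O(N)$. So under exact parity, Theorem 2 bounds the long-run gap by $O(\sqrt{N\xi})$, which is exponentially small.

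## 6 Conclusion

Under monotone dynamics with inertia, demographic parity removes the inequality sustained by selection in a time polynomial in the memory of the dynamics. For a finite penalty, the relevant quantity is its slope. The slope at zero decides whether inequality can last forever. For gradual dynamics, the slope at $\varepsilon$ decides how long it takes to bring the gap below $\varepsilon$. A constant slope is essentially optimal among interventions of the same margin.

Our proofs use one-dimensional qualifications that the institution observes. Noisy observations and the best exponents in Theorem 1 remain open.

## Appendix A

All norms are maximum norms. Inequalities, minima and maxima of vectors are taken entrywise.

### A.1 Four lemmas

**Lemma 1.** *The function $J_{\mathbf G}$ has a greatest maximizer $s=s(\mathbf G)$, with the following properties.*

*(a) $\|s(\mathbf G)-s(\tilde{\mathbf G})\|\le\|\mathbf G-\tilde{\mathbf G}\|$. This also holds under exact parity, for any number of groups.*

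*In (b) and (c), let $\lambda<\infty$, $x\ge0$ and $\mu=\lambda g'_+(x)$.*

*(b) If $s_{\mathcal A}-s_{\mathcal B}>x$, then no member of $\mathcal A$ with $p(\mathcal A)y<\mu$ is selected, and every member of $\mathcal B$ with $p(\mathcal B)y\ge-\mu$ is selected.*

*(c) If $|s_{\mathcal A}-s_{\mathcal B}|<x$, then the policy has margin $\mu$.*

*Proof.* Let $\mathbf G\le\tilde{\mathbf G}+r$ with $r\ge0$. By the definition of $Q$, we have $Q_{G^c}(u+r)\le Q_{\tilde G^c}(u)$ for $0<u\le1-r$. Take maximizers $s$ of $J_{\mathbf G}$ and $\tilde s$ of $J_{\tilde{\mathbf G}}$, and put

$$s'=\min(s,\tilde s+r),\qquad \tilde s'=\max(\tilde s,s-r).$$

Both are feasible, also under exact parity, and $s'+\tilde s'=s+\tilde s$.

Coordinate $c$ changes only if $s_c>\tilde s_c+r$. In that case the first utility falls by $p(c)\int_{\tilde s_c+r}^{s_c}Q_{G^c}$. The second rises by $p(c)\int_{\tilde s_c}^{s_c-r}Q_{\tilde G^c}$, which is at least as much.

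The number $s'_{\mathcal A}-s'_{\mathcal B}$ lies between $s_{\mathcal A}-s_{\mathcal B}$ and $\tilde s_{\mathcal A}-\tilde s_{\mathcal B}$, and the sum of the two signed disparities is unchanged. Since $g(|\cdot|)$ is convex, the total penalty does not increase. Hence

$$J_{\mathbf G}(s')+J_{\tilde{\mathbf G}}(\tilde s')\ge J_{\mathbf G}(s)+J_{\tilde{\mathbf G}}(\tilde s),$$

and so $\tilde s'$ maximizes $J_{\tilde{\mathbf G}}$.

With $r=0$ and $\tilde{\mathbf G}=\mathbf G$, this shows that the compact set of maximizers is closed under entrywise maximum. It therefore has a greatest element. For general $r$, choosing the greatest maximizers forces $\tilde s'=\tilde s$, that is, $s\le\tilde s+r$. This proves (a).

For (b), reducing the disparity by a small $\eta$ saves at least $\mu\eta$ in penalty. Dropping selected members of $\mathcal A$ with $p(\mathcal A)y<\mu$ would thus increase the objective. Adding rejected members of $\mathcal B$ with $p(\mathcal B)y\ge-\mu$ would not decrease it. Neither is possible at the greatest maximizer.

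For (c), changing one rate by a small $\eta$ adds at most $\mu\eta$ to the penalty. Dropping selected people with $p(c)y<-\mu$ would increase the objective. Adding rejected people with $p(c)y\ge\mu$ would not decrease it. Again neither is possible. ∎

To describe one period, set $F_d(0,j)=0$ and $F_d(n+1,j)=1$ for $0\le j\le n$, and $F_d(i,0)=1$ for $1\le i\le n$. Define

$$M_d(j,l)=F_d(l+1,j)-F_d(l,j),\qquad 0\le j,l\le n.$$

By Assumption 1, $M_d$ is a stochastic matrix with diagonal entries at least $\kappa$. Its states $0$ and $n$ are absorbing. Since $F_d(i,j)=\sum_{l<i}M_d(j,l)$, decision $d$ sends a measure with tail vector $G$ to one with tail vector $M_dG$.

Let $\chi$ be the indicator of $\{1,\dots,n-1\}$. It is the difference between the tail vectors of the point masses at $y_n$ and $y_1$, so

$$\tau_d=\Big\|\sum_{t\ge0}M_d^t\chi\Big\|. \tag{2}$$

If the top fraction $s$ of a group is selected, the selected part has tail vector $\min(G,s)$ and the rejected part has tail vector $(G-s)_+$. The group's next tail vector is therefore

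$$\Phi(G,s)=M_1\min(G,s)+M_0(G-s)_+ .$$

**Lemma 2.** *(a) For each $j$ there are random indices $I_1\le I_0$, with $I_d$ distributed as $M_d(j,\cdot)$, such that for every tail vector $G$ and every rate $s$,*

$$\Phi(G,s)(j)=\mathbf E\,\operatorname{median}\{G(I_0),\,s,\,G(I_1)\}. \tag{3}$$

*In particular, $G\le\tilde G+r$ and $s\le\tilde s+r$ imply $\Phi(G,s)\le\Phi(\tilde G,\tilde s)+r$.*

*(b) In the settings of Theorems 1 and 2, $\|\mathbf G_{t+1}-\mathbf G_t\|\le(\pi\kappa t)^{-1/2}$ for all $t\ge1$.*

*Proof.* (a) Assumption 1(a) says that the partial sums of $M_1(j,\cdot)$ are at least those of $M_0(j,\cdot)$. So the two laws can be coupled with $I_1\le I_0$, and then $G(I_0)\le G(I_1)$. For $v\le w$ we have $\min(w,s)+(v-s)_+=\operatorname{median}\{v,s,w\}$, which gives (3). The last claim holds because the median is monotone and commutes with adding a constant.

(b) We use the following theorem (Baillon and Bruck, 1996; see also Cominetti et al., 2014, Theorem 1). Let $\Psi$ be a nonexpansive self-map of a convex set $S$ in a normed space, and let $x_{t+1}=\kappa x_t+(1-\kappa)\Psi x_t$ with $x_0\in S$. Then

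$$\|x_t-\Psi x_t\|\le\frac{\operatorname{diam}S}{\sqrt{\pi\kappa(1-\kappa)t}} .$$

The matrices $\hat M_d=(M_d-\kappa\,\mathrm{Id})/(1-\kappa)$ are stochastic, and their partial sums are ordered as before. So the map $\hat\Phi$ built from them also satisfies (a). Moreover, $\Phi(G,s)=\kappa G+(1-\kappa)\hat\Phi(G,s)$.

The vector $\hat\Phi(G,s)$ need not be non-increasing, so we enlarge the domain. Let $S$ be the set of tuples, indexed by groups, of vectors in $[0,1]^{n+1}$ with first entry $1$ and last entry $0$. Its diameter is $1$. The map $(RG)(j)=\max_{l\ge j}G(l)$ is nonexpansive, produces tail vectors, and fixes every tail vector. Define

$$\Psi(\mathbf G)^c=\hat\Phi\big(RG^c,\ s_c(R\mathbf G)\big),$$

using the dynamics of group $c$. Then $\Psi$ maps $S$ into itself. It is nonexpansive by (a) and Lemma 1(a). Also $\mathbf G_{t+1}=\kappa\mathbf G_t+(1-\kappa)\Psi\mathbf G_t$. The claim follows from $\|\mathbf G_{t+1}-\mathbf G_t\|=(1-\kappa)\|\mathbf G_t-\Psi\mathbf G_t\|$. ∎

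**Lemma 3.** *Let $G^{\mathcal A},G^{\mathcal B}$ be tail vectors, and let $k=\max_{0\le j\le n}\big(G^{\mathcal A}(j)-G^{\mathcal B}(j)\big)\in[0,1]$. Let $s_{\mathcal A},s_{\mathcal B}$ be rates with $\sigma=s_{\mathcal A}-s_{\mathcal B}\le k$. If $\|\Phi(G^c,s_c)-G^c\|\le\delta$ for both groups, then*

$$k(k-\sigma)\le3\tau\delta .$$

*Proof.* Define the convex functions

$$f_0(x,z)=\big(x-z-k+k(x-s_{\mathcal A})\big)_+,\qquad f_1(x,z)=\big(x-z-k+k(s_{\mathcal B}-z)\big)_+ .$$

Both are non-decreasing in $x$, non-increasing in $z$, and $3$-Lipschitz. Both vanish at $(0,0)$ and $(1,1)$. Hence $V_d(j)=f_d(G^{\mathcal A}(j),G^{\mathcal B}(j))$ vanishes at $j=0$ and $j=n$, and $0\le V_d\le\chi$.

Fix $1\le j<n$ and take $I_0,I_1$ from Lemma 2. Put

$$X=\operatorname{median}\{G^{\mathcal A}(I_0),s_{\mathcal A},G^{\mathcal A}(I_1)\},\qquad Z=\operatorname{median}\{G^{\mathcal B}(I_0),s_{\mathcal B},G^{\mathcal B}(I_1)\}.$$

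Each argument of the first median exceeds the corresponding argument of the second by at most $k$. So $X-Z\le k$.

We claim that $f_d(X,Z)\le V_d(I_d)$ for both $d$.

- If $X\le s_{\mathcal A}$, then $f_0(X,Z)=0$. If $X>s_{\mathcal A}$, then $X=G^{\mathcal A}(I_0)$. Since always $Z\ge G^{\mathcal B}(I_0)$, we get $f_0(X,Z)\le V_0(I_0)$.
- If $Z\ge s_{\mathcal B}$, then $f_1(X,Z)=0$. If $Z<s_{\mathcal B}$, then $Z=G^{\mathcal B}(I_1)$. Since always $X\le G^{\mathcal A}(I_1)$, we get $f_1(X,Z)\le V_1(I_1)$.

By (3), $\mathbf EX$ and $\mathbf EZ$ are within $\delta$ of $G^{\mathcal A}(j)$ and $G^{\mathcal B}(j)$. Jensen's inequality gives

$$V_d(j)\le f_d(\mathbf EX,\mathbf EZ)+3\delta\le\mathbf Ef_d(X,Z)+3\delta\le(M_dV_d)(j)+3\delta .$$

Thus $V_d\le M_dV_d+3\delta\chi$. Iterating,

$$V_d\le M_d^t\chi+3\delta\sum_{i<t}M_d^i\chi .$$

By (2) and $\tau_d<\infty$, letting $t\to\infty$ gives $V_d\le3\delta\tau_d$. At an index $j^*$ attaining $k$, this says

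$$k\big(G^{\mathcal A}(j^*)-s_{\mathcal A}\big)\le3\delta\tau_0,\qquad k\big(s_{\mathcal B}-G^{\mathcal B}(j^*)\big)\le3\delta\tau_1 .$$

Adding the two inequalities proves the lemma. ∎

By the *$\theta$-chain* we mean an individual who is selected exactly when $y\ge\theta$. For a given $\mu$, write $U_t$ for the upper chain of $\mathcal A$ and $L_t$ for the lower chain of $\mathcal B$. Put $\gamma_\mu(t)=a^\mu_{\mathcal A}(t)-b^\mu_{\mathcal B}(t)$.

**Lemma 4.** *(a) The $\theta$-chain is stochastically increasing in its starting level. If a group's policies always select everyone with $y\ge\theta$, its distribution stochastically dominates that of the $\theta$-chain with the same start. If they never select anyone with $y<\theta$, the domination is reversed.*

*(b) Run $U$ and $L$ independently, and let $\zeta$ be the first time at which $U_t\le L_t$. Then $\gamma_\mu(t)\le\Pr(\zeta>t)$.*

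*Proof.* The transition tails $F_{\mathbf 1[y_i\ge\theta]}(i,j)$ are non-decreasing in $i$ and non-increasing in $\theta$. Raising a selection probability raises the transition tails. Part (a) follows by induction on time.

For (b), the threshold of $U$ is at least that of $L$. So from time $\zeta$ on, the chains can be coupled to keep $U_t\le L_t$. From then on, $L$ is selected whenever $U$ is. ∎

### A.2 Proof of Theorems 1 and 2

From now on, write $k_t=\max_j\big(G^{\mathcal A}_t(j)-G^{\mathcal B}_t(j)\big)$ and $\sigma_t=s_{\mathcal A,t}-s_{\mathcal B,t}$. Every statement about these quantities also holds with the groups exchanged. The gap $K_t$ is the larger of the two versions of $k_t$.

*Proof of Theorem 1.* If $\sigma_t>0$, Lemma 1(b) with $x=0$ gives

$$\sigma_t\le\Pr(Y_t>0\mid\mathcal A)-\Pr(Y_t>0\mid\mathcal B).$$

So $\sigma_t\le k_t$ in all cases, and hence $\Delta_t\le K_t$. Lemma 2(a) with $r=k_t$ then gives $k_{t+1}\le k_t$.

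Lemma 2(b) allows us to apply Lemma 3 with $\delta=(\pi\kappa t)^{-1/2}$. Since $9/\pi<3$, we obtain

$$k_t(k_t-\sigma_t)\le\frac{3\tau}{\sqrt{\pi\kappa t}}\le\rho(t)^2. \tag{4}$$

Name the groups so that $k_t=K_t$. The left side of (4) is then at least $(K_t-\Delta_t)^2$. ∎

*Proof of Theorem 2.* Fix an ordered pair of groups, and let $\Phi$ be the update map of the first. Each entry of an update map is an average of transition tails. So the update map of the second group differs from $\Phi$ by at most $\xi$. By Lemma 2(b), Lemma 3 applies with $\sigma=0$ and $\delta=\xi+(\pi\kappa t)^{-1/2}$. It gives $k_t^2\le3\tau\xi+\rho(t)^2$. ∎

### A.3 Proof of Theorem 3

(a) For $x\in(0,1]$, define the *$x$-start* as follows: a fraction $x$ of $\mathcal A$ is at $y_n$, and the rest of $\mathcal A$ and all of $\mathcal B$ are at $y_1$. From this start, under policies of margin $\mu$, Lemma 4(a) gives

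$$\Pr(Y_t>0\mid\mathcal A)\ge x\,a^\mu_{\mathcal A}(t),\qquad \Pr(Y_t>0\mid\mathcal B)\le b^\mu_{\mathcal B}(t). \tag{5}$$

Taking $x=1$ and both orders of the groups proves (a).

(b) Let $\mu=\lambda g'_+(x)$. By symmetry it suffices to prove

$$k_t\le\max\{x,\gamma_\mu(t-m)\}+\rho(m). \tag{6}$$

We may assume $k_t>x+\rho(m)$. For $m\le i\le t$ we have $k_i\ge k_t>\rho(m)\ge\rho(i)$. So (4) gives

$$\sigma_i\ge k_i-\frac{\rho(i)^2}{k_i}\ge k_t-\rho(m)>x .$$

Thus Lemma 1(b) applies at every time from $m$ to $t$. By Lemma 4(a), the distribution of $\mathcal A$ at time $t$ is dominated by that of $U_{t-m}$, and the distribution of $\mathcal B$ dominates that of $L_{t-m}$. Applying Lemma 1(b) at time $t$ gives

$$k_t-\rho(m)\le\sigma_t\le\Pr\big(p(\mathcal A)Y_t\ge\mu\mid\mathcal A\big)-\Pr\big(p(\mathcal B)Y_t\ge-\mu\mid\mathcal B\big)\le\gamma_\mu(t-m),$$

which proves (6).

(c) Lemma 1(c) with $x=2$ shows that the policies have margin $\lambda$. The bounds follow from (a), and from (b) with $x=0$. ∎

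### A.4 Proof of Theorem 4

Suppose first that $\mu=\lambda g'_+(0)>\beta_\infty$. By symmetry and (6) with $x=0$ and $m=\lfloor t/2\rfloor$, it suffices to show that $\limsup_t\gamma_\mu(t)\le0$.

We claim that there are a time $t_0$ and a level $z$ with

$$\alpha:=\Pr(U_{t_0}\le z)\Pr(L_{t_0}\ge z)>0 .$$

Suppose not. Then for every $t$, the support of $U_t$ lies strictly above that of $L_t$. Run the population from the $1$-start under the linear penalty $\mu\Delta$. Its policies have margin $\mu$, so Lemma 4(a) gives $k_t=1$ for all $t$.

Apply (6) to this linear penalty with $x=0$, and let $m\to\infty$ with $t-m$ fixed. We get $\gamma_\mu(i)=1$ for every $i\ge0$. So $U$ is always selected and $L$ is always rejected. They are therefore the constant-decision chains, which gives $p(\mathcal A)y^+\ge\mu$ and $p(\mathcal B)y^-<-\mu$. Hence $\beta_\infty\ge\mu$, a contradiction. This proves the claim.

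By Lemma 4(a), the two probabilities defining $\alpha$ can only increase if the chains start elsewhere. Therefore $\Pr(\zeta>it_0)\le(1-\alpha)^i$, and Lemma 4(b) gives $\limsup_t\gamma_\mu(t)\le0$.

Now suppose that $\lambda g'_+(0)<\beta_\infty$. Name the groups so that $(c,c')=(\mathcal A,\mathcal B)$ attains $\beta_\infty$. Since $g'_+$ is right-continuous, there are $0<x<x'<1$ with $\mu=\lambda g'_+(x')<\beta_\infty$.

From the $x$-start, $\Delta_t\le K_t\le K_0=x<x'$. By Lemma 1(c), every policy has margin $\mu$. By induction, the members of $\mathcal A$ who began at $y_n$ are always selected and stay at or above $y^+$. Likewise, the members of $\mathcal B$ are always rejected and stay at or below $y^-$. So $\Delta_t\ge x$, and hence $\Delta_t=x$ for all $t$. ∎

### A.5 Proof of Theorem 5

Here $n=2N$, and $F_d(j+1,j)-F_d(j,j)=1-q^-_d(y_{j+1})-q^+_d(y_j)$. By uniform continuity, Assumption 1 holds for large $N$ with $\kappa$ independent of $N$.

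*Estimates for threshold chains.* Let $\nu$ be a reversible measure of a $\theta$-chain, and let $v_i$ be its probability of moving down from $y_i$. With $d(y)=\mathbf 1[y\ge\theta]$, detailed balance and Riemann sums give

$$\log\frac{\nu(l)}{\nu(i)}=N\int_{y_i}^{y_l}\log\frac{q^+_{d(y)}(y)}{q^-_{d(y)}(y)}\,dy+o(N),$$

uniformly in $i\le l$. The expected time to go from $y_n$ to $y_1$ is

$$\sum_{i=2}^n\sum_{l=i}^n\frac{\nu(l)}{\nu(i)\,v_i}$$

(Levin and Peres, 2017, Section 2.5). The $v_i$ are bounded away from zero, and the integrand is negative below $\theta$ and positive above it. So for $\theta\ge0$ this time is at most $\exp(NH^+(\theta)+o(N))$. For $\theta>1$ the ratios $\nu(l)/\nu(i)$ decay geometrically in $l-i$, and the time is $O(N)$.

The same bounds, with $H^-$, hold for the time that the $(-\theta)$-chain takes to go from $y_1$ to $y_n$. Taking $\theta>1$ shows that $\tau=O(N)$.

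The time $\zeta$ of Lemma 4 is no later than the time at which $U$ reaches $y_1$, or the time at which $L$ reaches $y_n$. Put $h^+=H^+(\mu/p(\mathcal A))$ and $h^-=H^-(\mu/p(\mathcal B))$. We need the following two estimates, for $t\ge1$:

$$1-a^\mu_{\mathcal A}(t)\le t\exp(-Nh^++o(N)),\qquad b^\mu_{\mathcal B}(t)\le t\exp(-Nh^-+o(N)), \tag{7}$$

$$\gamma_\mu(t)\le t^{-1}\exp\big(N\min(h^+,h^-)+o(N)\big). \tag{8}$$

Estimate (8) follows from Lemma 4(b) and Markov's inequality. If $\mu>\min_cp(c)$, then one of the two thresholds lies outside $[-1,1]$, and the same argument gives $\Gamma_\mu(t)=O(N/t)$.

For the first bound in (7), we may assume $h^+>0$. Let $y_i$ be the highest level below $\mu/p(\mathcal A)$. The chain $U$ agrees with the always-selected chain until it first visits $y_i$. Let $\nu$ be the reversible measure of the always-selected chain. By reversibility, that chain, started at $y_n$, is at $y_i$ at any given time with probability at most $\nu(i)/\nu(n)=\exp(-Nh^++o(N))$. A union bound over time gives the claim. The second bound is symmetric.

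*Upper bounds in (a) and (b).* Fix $0<x<\varepsilon$ and let $\mu=\lambda g'_+(x)$. Let

$$m=\Big\lceil\frac{3\tau^2}{\kappa(\varepsilon-x)^4}\Big\rceil=O(N^2).$$

By Theorem 3(b), $W(t)\le\varepsilon$ as soon as $\Gamma_\mu(t-m)\le x$. Applying (8) to both orders of the groups gives

$$T(\varepsilon)\le O(N^2)+\exp(NH(\mu)+o(N)).$$

If $\mu>\min_cp(c)$, the second term can be replaced by $O(N)$. As $x\uparrow\varepsilon$ we have $\mu\to\lambda g'(\varepsilon)$, and $H$ is continuous. This proves the upper bound in (a) and the first claim in (b). The claim for exact parity follows from Theorem 1.

*Lower bound in (a).* Since $T(\varepsilon)\ge1$, we may assume $H(\lambda g'(\varepsilon))>0$. Take any $0<h<H(\lambda g'(\varepsilon))$. Choose $\varepsilon<x<x'<1$ so that $\mu=\lambda g'_+(x')$ satisfies $H(\mu)>h$. Name the groups so that $\min(h^+,h^-)=H(\mu)$.

From the $x$-start, $\Delta_t\le x<x'$, so all policies have margin $\mu$. At $t=\lceil\exp(Nh)\rceil$, estimates (5) and (7) give $K_t\ge x-o(1)>\varepsilon$. Since $W$ is non-increasing, $T(\varepsilon)>\exp(Nh)$ for large $N$.

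*Part (c).* We have $h>\min(h_{\mathcal A},h_{\mathcal B})\ge0$. So (6), with $x=0$ and $m=\lfloor t/2\rfloor$, and (8) give $k_t\to0$.

If $h<h_{\mathcal A}$, then (5) and (7) give $\Pr(Y_t>0\mid\mathcal A)\to1$. If $h<h_{\mathcal B}$, they give $\Pr(Y_t>0\mid\mathcal B)\to0$. In each case the other group has the same limit, because $\Pr(Y_t>0\mid\mathcal A)-\Pr(Y_t>0\mid\mathcal B)\le k_t$. ∎
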